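# Noise and Wandering in Relaxed Averaged Alternating Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the relaxed averaged alternating reflections (RAAR) algorithm responds to noise in Fourier phase retrieval with support and nonnegativity constraints. Let $\sigma$ be the noise level and let the relaxation parameter $\beta=1-\epsilon$ be near $1$. If the diffraction pattern is finely sampled and has a regular zero, then the reconstructions never converge. From every initial guess their variance in time is at least of order $\min\{\sigma^4/\epsilon^3,(\sigma^4/\epsilon)^{1/3},1\}$, and each of these orders is attained. For generic objects of this kind, RAAR reaches the noise floor precisely when $1-\beta\gtrsim\sigma^{2/3}$. The unrelaxed algorithm and Fienup's hybrid input-output algorithm are driven a fixed distance from the object by arbitrarily weak noise.

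## 1 Introduction

Measured diffraction data are almost never consistent with the constraints imposed on the object. Fienup's Hybrid Input-Output algorithm (HIO) [9], the Hybrid Projection Reflection algorithm (HPR) [2] and Averaged Alternating Reflections (AAR) [3] then have no fixed points. In practice they approach a good image and afterwards wander. Luke [14] introduced the RAAR algorithm as a remedy. He proved that, for two convex sets and $0<\beta<1$, its fixed points are the nearest points, translated by $\beta/(1-\beta)$ times the gap between the sets.

From this convex model he drew two predictions for phase retrieval. The first is that the gap can expel the unrelaxed iterates from the neighborhood of a solution. The second is that a constant $\beta<1$ stops the wandering. He left open how a constant $\beta$ should be chosen for given data.

Later work has concentrated on fixed points.

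- Local convergence was proved by Luke [15] and by Luke and Martins [16] under regularity assumptions at a fixed point, and by Li and Zhou [13] for noiseless structured illuminations.
- The global results for nonconvex Douglas-Rachford splitting [12, 20] require $\beta<1/2$.
- Chen [6] showed that fixed points obey a threshold condition that tightens as $\beta$ grows. Dinh, Jansen and Luke [7] studied the fixed points of a cyclic variant.
- Fannjiang and Zhang [8] proved that the iterates of a closely related method are bounded, and pointed to the likelihood of nontrivial attractors for inconsistent data.
- Noll [18] obtained nonconvergence with a specially constructed constraint, and Marchesini [17] noted the difficulties caused by zeros in the Fourier domain.

None of these results gives the size of the wandering in terms of the noise and the relaxation.

In this work we find that size for the Fourier problem and the unmodified algorithm. We measure wandering by the variance in time of the reconstructions. With $\epsilon=1-\beta$, the smallest possible variance has order
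$$
\Phi(\sigma,\epsilon)=\min\left\{\frac{\sigma^4}{\epsilon^3},\ \Big(\frac{\sigma^4}{\epsilon}\Big)^{1/3},\ 1\right\},\qquad \Phi(\sigma,0)=1. \tag{1}
$$
The three expressions apply for $\epsilon\ge\sigma$, for $\sigma^4\le\epsilon\le\sigma$ and for $\epsilon\le\sigma^4$ respectively. The lower bound holds for every initial guess. It is attained from a whole neighborhood of the object when $\epsilon\gtrsim\sigma$ and, for tight supports, by particular sequences in the remaining range.

Thus the first prediction of [14] is correct, and the second fails for $\beta$ near $1$. Relaxation does, however, bring the wandering down to the noise power $\sigma^2$, and it does so exactly when $1-\beta\gtrsim\sigma^{2/3}$.

In Section 2 we replace the fixed point equation by two inequalities that hold for every RAAR sequence. We also derive a lower bound that is valid at ordinary oversampling ratios. In Section 3 we prove the law (1), which concerns a fixed object and fine sampling, and we deduce the rule for $\beta$.

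## 2 Phase Retrieval and Averages of Iterative Transform Algorithms

### 2.1 Phase retrieval

Let $d\ge2$, let $L$ be even, and put $N=L^d$. We work in the space $\mathcal L$ of real functions on $\{0,\dots,L-1\}^d$. The same letter denotes a function $u(x)$ and its Fourier transform
$$u(\theta)=\sum_xu(x)e^{-i\theta\cdot x}.$$
The transform is sampled on the centered grid $\Gamma$ of the $N$ points of the torus with coordinates $2\pi(k+\frac12)/L$. This grid omits the zero frequency and consists of $N/2$ pairs $\pm\theta$.

We write $\int$ for the average over $\Gamma$, so that $\|u\|^2=\int|u|^2$. We write $\|u\|_\infty$ for the maximum of $|u|$ on $\Gamma$. For complex numbers, $z\cdot z'=\operatorname{Re}(\bar zz')$.

The physical domain constraints are
$$S=\{u\in\mathcal L:\operatorname{supp}u\subset D\},\qquad S_+=\{u\in S:u(x)\ge0\text{ for all }x\}.$$
The object $u_*\in S_+$ has norm $1$. The exact and the measured magnitudes are
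$$m_*(\theta)=|u_*(\theta)|,\qquad m(\theta)=|u_*(\theta)+\sigma\eta(\theta)|.$$
Here the $\eta(\theta)$ are standard complex Gaussian variables, independent apart from the relation $\eta(-\theta)=\overline{\eta(\theta)}$. Almost surely $m>0$. The Fourier domain constraint is
$$M=\{f\in\mathcal L:|f|=m\text{ on }\Gamma\}.$$
A projection $f\in P_Mu$ is given by $f=mu/|u|$ on $\Gamma$. Any admissible phase may be selected where $u$ vanishes.

### 2.2 Iterative transform algorithms

Let $A$ be $S$ or $S_+$, and let $R=2P-I$ denote the reflector belonging to a projector $P$. The RAAR operator is $\frac\beta2(R_AR_M+I)+(1-\beta)P_M$. With
$$\epsilon=1-\beta,\qquad\alpha=2\beta-1,$$
a *RAAR sequence* is therefore any sequence satisfying
$$
f_n\in P_Mu_n,\qquad a_n=P_A(2f_n-u_n),\qquad u_{n+1}=\beta u_n-\alpha f_n+\beta a_n. \tag{2}
$$
The case $\beta=1$ is AAR. The reconstructions are the *shadows* $f_n$, and the error metric of [14] is $\operatorname{dist}^2(f_n,S_+)/\|m\|^2$.

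The HIO and HPR algorithms with a constant feedback parameter $\lambda>0$ both have the form
$$
u_{n+1}(x)=\begin{cases}f_n(x),&x\in D_n,\\ u_n(x)-\lambda f_n(x),&\text{otherwise.}\end{cases} \tag{3}
$$
They differ in the rule that selects $D_n\subset D$, and this rule will play no role.

For all of these algorithms we put
$$
\bar f_T=\frac1T\sum_{n<T}f_n,\qquad w_T=\frac1T\sum_{n<T}\|f_n-\bar f_T\|^2=\|m\|^2-\|\bar f_T\|^2 .
$$
The *wandering* is measured by $\underline w=\liminf w_T$ and $\overline w=\limsup w_T$. Convergent shadows have $\overline w=0$. The mean squared distance of the first $T$ shadows from any given image, in particular from $u_*$, is at least $w_T$. The ratio $|\bar f_T|/m$ is the pointwise form of the phase retrieval transfer function used to assess experimental reconstructions [5].

### 2.3 The RAAR algorithm: nonconvex analysis

At a fixed point of (2) one has $\beta a=\alpha f+\epsilon u$. Since $u$ and $f$ have the same phase, the element $p=\beta a/\alpha$ of $A$ satisfies $|p|\ge m$ at every frequency. This is the threshold condition of [6]. We now show that it holds for every sequence, up to an error controlled by the wandering. The result is deterministic.

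**Theorem 2.1.** *Let $3/4\le\beta\le1$. For every RAAR sequence there is a $p\in A$ with $\|p\|\le5\|m\|$ such that*
$$
\int m\,(m-|p|)_+\le15\,\underline w,\qquad\int m\,(|p|-m)_+\le6\epsilon\|m\|^2. \tag{4}
$$

*Proof.* Put $q_n=2f_n-u_n-a_n$. Since $A$ is a closed convex cone, $q_n\perp a_n$. Moreover (2) reads $u_{n+1}=f_n-\beta q_n$. Hence
$$
\begin{aligned}
\|u_{n+1}\|^2&=\|u_{n+1}-\beta a_n\|^2+2\beta\langle f_n,a_n\rangle-\beta^2\|a_n\|^2\\
&\le\|\beta u_n-\alpha f_n\|^2+\|m\|^2\\
&\le\beta^2\|u_n\|^2-2\alpha\beta\int m|u_n|+2\|m\|^2 .
\end{aligned} \tag{5}
$$
Thus $\|u_n\|=O(\sqrt n)$, and $(u_n)$ is bounded if $\beta<1$.

Let $g_0=2f_0-u_0$, let $g_n=2f_n-f_{n-1}$ for $n\ge1$, and let $q_{-1}=0$. Then
$$a_n+q_n=g_n+\beta q_{n-1}.$$
If $A=S$, then $a_n=g_n$ on $D$. If $A=S_+$, then $q_n\le0$ and $0\le a_n\le(g_n)_+$ on $D$. In both cases $\|a_n\|\le3\|m\|$ for $n\ge1$.

Take $T\to\infty$ along a subsequence on which $w_T\to\underline w$ and on which the finitely many bounded averages used below converge. We denote the limiting averages by $\operatorname{av}$ or by a bar.

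We first show that
$$
\operatorname{av}\|a_n-\bar a\|^2\le36\,\underline w. \tag{6}
$$
Fix $x\in D$, put $z=\bar f(x)$, and define
$$G_n=\max_{k\le n}\frac1{n-k+1}\sum_{j=k}^n|g_j(x)-z|.$$
We claim that $|a_n(x)-(P_A\bar f)(x)|\le G_n$. For $A=S$ this is clear.

For $A=S_+$ we have $0\le a_n(x)\le z_++G_n$, so it remains to bound $a_n(x)$ from below when $z>G_n$. Let $k\le n$ be the largest index with $q_{k-1}(x)=0$. Then $a_j(x)=0$ for $k\le j<n$, and summation by parts gives
$$
a_n(x)\ge\sum_{j=k}^n\beta^{n-j}g_j(x)\ge(z-G_n)\sum_{j=k}^n\beta^{n-j}\ge z-G_n .
$$
This proves the claim. The one-sided maximal inequality [10] states that
$$\sum_{n<T}G_n^2\le4\sum_{n<T}|g_n(x)-z|^2.$$
Since $\operatorname{av}\|g_n-\bar f\|^2\le9\underline w$, summing over $x$ yields (6).

Now put $p=\beta\bar a/\alpha$. Then $p\in A$ and $\|p\|\le5\|m\|$. Averaging (2) gives
$$
p=\bar f+\alpha^{-1}\operatorname{av}(\epsilon u_n). \tag{7}
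$$
By (5), $\operatorname{av}\int m|u_n|\le\|m\|^2/(\alpha\beta)$. Since $|\bar f|\le m$ and $\alpha^2\beta\ge3/16$, this proves the second inequality in (4).

For the first inequality, fix a frequency at which $|p|<m$, and put
$$V=\operatorname{av}|f_n-\bar f|^2=m^2-|\bar f|^2,\qquad V'=\operatorname{av}|a_n-\bar a|^2 .$$
Write $\bar f=|\bar f|\omega$ with $|\omega|=1$. If $u_n\cdot\omega<0$, then $f_n\cdot\omega<0$, and so $|f_n-\bar f|\ge m$. Such indices $n$ therefore have density at most $V/m^2$.

Iterating (2) and using $\beta|\bar a|\le\alpha m$, we find
$$
\epsilon|u_n|\le\epsilon\beta^n|u_0|+2\alpha m+\epsilon\sum_{j<n}\beta^{n-1-j}|a_j-\bar a| .
$$
The last term has mean square at most $V'$. Taking the component of (7) along $\omega$ and applying the Cauchy-Schwarz inequality gives
$$|p|\ge|\bar f|-\frac{2V}m-\frac{\sqrt{VV'}}{\alpha m}.$$
Since $m(m-|\bar f|)\le V$ and $\alpha\ge1/2$, it follows that
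$$m(m-|p|)\le3V+2\sqrt{VV'}.$$
We integrate, using $\int V=\underline w$ and (6), to obtain the first inequality in (4). ∎

The algorithms without lasting relaxation obey the same inequalities with $\epsilon=0$. This includes the dynamic strategy of [14] if its parameters are allowed to tend to $1$.

**Proposition 2.2.** *Let $(u_n)$ satisfy (3), or let it satisfy (2) with variable parameters $\beta_n\in[1/2,1]$ such that $\sum(1-\beta_n)<\infty$. Then there is a $p\in S$ with $|p|\le m$ on $\Gamma$ and $\int m(m-|p|)\le\underline w$.*

*Proof.* In the case of (3), since $\langle u_n,f_n\rangle\ge0$,
$$\|u_{n+1}\|^2\le\|u_n-\lambda f_n\|^2+\|m\|^2\le\|u_n\|^2+(1+\lambda^2)\|m\|^2 .$$
In the other case (5) applies. Either way $\|u_n\|=O(\sqrt n)$.

Outside $D$ the increment $u_{n+1}-u_n$ equals $-\lambda f_n$ in the first case and $-f_n+(1-\beta_n)(2f_n-u_n)$ in the second. Summing over $n$ shows that $\bar f_T\to0$ outside $D$.

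Let $p$ be a cluster point of $\bar f_T$ along a subsequence on which $w_T\to\underline w$. Then $p\in S$ and $|p|\le m$, and
$$\underline w=\int(m^2-|p|^2)\ge\int m(m-|p|).\qquad∎$$

The quantity that governs the wandering is thus an absolute misfit rather than a squared one. It is of first order in the noise whenever there are more independent data than unknowns.

**Proposition 2.3.** *For each $\rho<1/2$ there is a $c>0$, depending only on $\rho$, with the following property. Let $|D|\le\rho N$ and $\sigma>0$. With probability at least $1-2e^{-cN}$, every $p\in S$ satisfies $|m-|p||\ge c\sigma$ at no fewer than $2cN$ frequencies.*

*On this event, suppose that $m\ge m_0$ at all but $cN$ frequencies. Then $\underline w\ge c^2m_0\sigma$ for the sequences of Proposition 2.2, and $15\underline w\ge c^2m_0\sigma-6\epsilon\|m\|^2$ for those of Theorem 2.1.*

*Proof.* Put $\kappa=(1-2\rho)/3$. Choose $K$ so that, with probability at least $1-e^{-cN}$, we have $|m-m_*|\le K\sigma$ on all but a fraction $\kappa$ of the $N/2$ pairs.

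Let $0<\delta<1$, and suppose that some $p\in S$ satisfies $|m-|p||\le\delta\sigma$ on all but a fraction $\kappa$ of the pairs. Then both inequalities hold on a set $I$ of at least $(1-2\kappa)N/2$ pairs.

For each pair, divide the nonnegative part of $[m_*-(K+1)\sigma,\ m_*+(K+1)\sigma]$ into intervals of length $\delta\sigma$. The intervals containing the values of $|p|$ are determined by the signs of $O(KN/\delta)$ quadratic polynomials in $|D|$ variables. By Warren's theorem, in the form given in [19], $k$ quadratic polynomials in $j\le k$ variables have at most $(Ck/j)^j$ sign patterns. Hence at most $C^N\delta^{-\rho N}$ choices of intervals occur, with $C=C(\rho)$.

The density of $m(\theta)$ is at most $C/\sigma$. For a fixed choice of intervals and a fixed $I$, the probability that $m$ lies within $\delta\sigma$ of the chosen intervals on $I$ is thus at most $(C\delta)^{(1-2\kappa)N/2}$. The union bound over all choices and all $I$ is at most $C^N\delta^{\kappa N/2}$, which is less than $e^{-N}$ for small $\delta$.

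This proves the first assertion. Under the stated condition on $m$ it gives $\int m\,|m-|p||\ge c^2m_0\sigma$ for all $p\in S$, and the other assertions follow. ∎

In words, if most magnitudes are of order one, then noise of power $\sigma^2$ causes fluctuations of power at least of order $\sigma$ in HIO, HPR and AAR. Up to an additive constant, at least half of the signal-to-noise ratio in decibels is lost. This holds for images of any size and for every initial guess.

## 3 Noise and the Choice of Relaxation Parameter

### 3.1 The noise law

We now fix $D$ and $u_*$ and let the sampling become fine. From here on $c$ and $C$ denote positive constants that depend only on $D$ and $u_*$.

A zero of $\theta\mapsto u_*(\theta)$ on the torus is *regular* if the derivative there has real rank $2$. For $d=2$ such a zero is a phase vortex. The tangent cone of $S_+$ at $u_*$ is
$$\mathcal T=\{h\in S:h(x)\ge0\text{ for }x\notin\operatorname{supp}u_*\}.$$
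We use two conditions.

**(Z)** The transform of $u_*$ has a regular zero.

**(R)** All of its zeros are regular, and $h=0$ is the only $h\in\mathcal T$ with $u_*(\theta)\cdot h(\theta)=0$ for all $\theta$.

The second part of (R) is the transversality condition studied by Barnett, Epstein, Greengard and Magland [1]. Condition (R) holds for almost every object whose support is a given box with at least two pixels on each side, however loosely $D$ encloses the box. We recall the reason.

Regularity of the zeros follows from Sard's theorem. The transform of almost every object is an irreducible Laurent polynomial [11] that does not divide its conjugate. Then $u_*\cdot h\equiv0$ forces $h$ to be the convolution of $u_*$ with an odd sequence. A nonzero odd sequence is negative at some vertex of the convex hull of its support. This would make $h$ negative at a point outside the box.

Condition (Z) is open. It holds, for example, near a multiple of $1+e^{-i\theta_1}+e^{-i\theta_2}$.

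**Theorem 3.1.** *Assume (Z). There are positive constants $\sigma_0,\epsilon_0,r,C_1,c,C$ such that, for each $\sigma\in(0,\sigma_0]$, the following statements hold simultaneously for all $\beta$, with probability tending to $1$ as $L\to\infty$.*

*(i) If $0\le\epsilon\le\epsilon_0$, then every RAAR sequence satisfies*
$$\underline w\ge c\,\Phi(\sigma,\epsilon).$$
*Every sequence as in Proposition 2.2 satisfies $\underline w\ge c$.*

*(ii) Assume (R), let $A=S_+$, and let $C_1\sigma\le\epsilon\le1/2$. Fix $f_*\in P_Mu_*$. Every RAAR sequence with $\|u_0-u_*\|_\infty\le r$ satisfies*
$$
\overline w\le\limsup_{T\to\infty}\frac1T\sum_{n<T}\|f_n-f_*\|^2\le C\,\Phi(\sigma,\epsilon),\qquad
\limsup_{n\to\infty}\|f_n-f_*\|\le C\frac{\sigma^2}{\epsilon^2}.
$$

*(iii) Assume (R), and let $A=S_+$ with $D=\operatorname{supp}u_*$. If $0\le\epsilon\le C_1\sigma$, then some RAAR sequence satisfies $\overline w\le C\,\Phi(\sigma,\epsilon)$.*

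By (i), the RAAR operator has no fixed point at all when $\epsilon\le\epsilon_0$. If $\epsilon\le\sigma^4$, then the shadows leave every ball of radius $\sqrt c/2$ infinitely often, and this radius does not shrink with the noise. The same is true of HIO and HPR.

The first exponent in (1) can be anticipated from the convex theory. If the reconstructed object is $u_*$, then the fixed point formula of [14] places the iterate at the signed distance
$$m_*-\frac\alpha\epsilon(m-m_*)$$
from the origin, along the correct phase. This number must be nonnegative. It can fail to be so within distance about $\sigma/\epsilon$ of a zero. That region has measure about $(\sigma/\epsilon)^2$ and contains magnitudes of size $\sigma/\epsilon$. There the phase has to oscillate enough to shorten the average of $f_n$ by about $\sigma$. The product of these three quantities is $\sigma^4/\epsilon^3$.

### 3.2 The lower bound

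For $p\in S$ define the following expected misfits, in which $d\theta$ is normalized measure on the torus:
$$I_-(p)=\int\mathbb E\big[m(m-|p|)_+\big]d\theta,\qquad I_+(p)=\int\mathbb E\big[m(|p|-m)_+\big]d\theta .$$

**Lemma 3.2.** *Assume (Z). There is a $\Delta_0\in(0,1)$ such that, if $p\in S$, $\|p\|\le10$ and $\Delta:=I_-(p)+I_+(p)+\sigma\le\Delta_0$, then*
$$\min\{I_-(p),I_+(p)\}\ge c\,\sigma^4/\Delta^3.$$

*Proof.* Put $F=|p|^2-m_*^2$. Since $|m-m_*|\le\sigma|\eta|$ and $p$ is bounded, we have $\int m_*|F|\,d\theta\le C\Delta$. The function $F$ lies in a fixed finite-dimensional space of trigonometric polynomials, on which this integral is a norm. Hence
$$\|F\|_{C^2}\le C\Delta. \tag{8}$$

Let $\theta_0$ be a regular zero, and choose two coordinates in which the derivative of $u_*$ at $\theta_0$ is invertible. A *slice* is a plane near $\theta_0$ obtained by fixing the remaining $d-2$ coordinates. Each slice in a fixed neighborhood contains a zero $\theta'$ of $u_*$. On that slice, $m_*(\theta)\ge c|\theta-\theta'|$ near $\theta_0$.

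By (8) and compactness, if $\Delta_0$ is small, then $p$ is as close as we wish to some $p_0\in S$ with $|p_0|\equiv m_*$. Such a $p_0$ vanishes at $\theta_0$, and its derivative there has the same singular values as that of $u_*$, in any set of coordinates. By the inverse function theorem, $p$ too has a zero $\theta''$ near $\theta_0$ in each slice of a fixed neighborhood. Note that
$$F(\theta'')\le0\le F(\theta').$$

Put $t=\kappa\sigma/\Delta\le\kappa$, where $\kappa$ is a small constant. Consider displacements $z$ within a slice with $|z|\le t$. By (8),
$$F(\theta''+z)+F(\theta''-z)\le C\Delta t^2 .$$
Discard those $z$ for which one of $\theta''\pm z$ is within $t/2$ of $\theta'$. This removes at most half of the disc. For each remaining $z$, at least one of the two points $\theta''\pm z$ satisfies
$$m_*\ge ct,\qquad|p|-m_*\le C\Delta t^2/m_*\le C\kappa\sigma\le\sigma.$$
At such a point $m\ge m_*+2\sigma$ with probability at least $c$, so the integrand of $I_-$ is at least $c\sigma t$. These points fill an area of at least $\pi t^2/4$ in each slice. Therefore $I_-\ge c\sigma t^3$.

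The same argument centered at $\theta'$ gives an area of at least $\pi t^2/4$ in each slice on which $m_*\ge ct$ and $|p|\ge m_*-\sigma$. If $\Delta_0$ is small relative to $\kappa$, then $m_*\ge8\sigma$ on this set. With probability at least $c$ we have $m_*-4\sigma\le m\le m_*-2\sigma$, and in that case $m(|p|-m)\ge\sigma m_*/2$. Therefore $I_+\ge c\sigma t^3$ as well. ∎

*Proof of Theorem 3.1(i).* For fixed $p$, the integrals in (4) converge in probability to $I_-(p)$ and $I_+(p)$ as $L\to\infty$. Indeed, their variances tend to zero and their expectations are Riemann sums. With probability tending to $1$ we have $\|m\|^2\le2$, and then these integrals are uniformly Lipschitz in $p$. The convergence is therefore uniform on the compact set $\{p\in S:\|p\|\le10\}$.

If $\underline w$ exceeds a small constant, there is nothing to prove. Otherwise take $p$ from Theorem 2.1. For large $L$ we have $\Delta\le15\underline w+12\epsilon+2\sigma$, and this is at most $\Delta_0$ when $\epsilon_0$ and $\sigma_0$ are small. The bound in Lemma 3.2 is at least $c\sigma^4$, so it absorbs the sampling error. Together with (4) it gives
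$$
\min\{\underline w,\epsilon\}\ge\frac{c\,\sigma^4}{(\underline w+\epsilon+\sigma)^3}. \tag{9}
$$

Suppose that $\epsilon\ge\sigma$. Either $\underline w\ge\epsilon\ge\Phi$, or (9) gives $\underline w\ge c\sigma^4/\epsilon^3$.

Suppose that $0<\epsilon<\sigma$. Then (9) first gives $\underline w\ge c\sigma$. It then gives $\epsilon\ge c\sigma^4/\underline w^3$, that is, $\underline w\ge c(\sigma^4/\epsilon)^{1/3}$.

For $\epsilon=0$ inequality (9) is impossible, so $\underline w$ exceeds the small constant. The same reasoning applies with Proposition 2.2 in place of Theorem 2.1. ∎

### 3.3 The upper bound near the object

Assume (R). We multiply all functions on $\Gamma$ by the conjugate of the phase $f_*/m$. This is an isometry that commutes with $P_M$, and we keep the notation $S$, $S_+$ and $\mathcal T$ for the images of these sets. Now $u_*=m_*$ and $f_*=m$ are real on $\Gamma$.

Put $\zeta=m-m_*$, so that $|\zeta|\le\sigma|\eta|$. For a constant $K$ to be chosen below, define
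$$\Sigma_s=\{\theta\in\Gamma:m_*\le Ks(1+|\eta|)\}.$$
With probability tending to $1$,
$$
\|\zeta\|\le2\sigma,\qquad\|P_S\zeta\|\le C\sigma^2,\qquad\int_{\Sigma_s}(1+|\eta|)^2\le CK^2s^2\quad\text{for all }s\ge\sigma. \tag{10}
$$
To see this, note that regularity of the zeros implies that $\{m_*\le t\}$ has measure at most $Ct^2$. In particular $1/m_*$ is integrable. Also
$$0\le\mathbb E\zeta\le\sqrt{m_*^2+\sigma^2}-m_*\le\min\{\sigma,\sigma^2/m_*\}.$$
The law of large numbers now gives (10). For the second bound we use that $S$ has fixed dimension. For the third it suffices, by monotonicity, to check finitely many dyadic values of $s$.

By (R) and compactness, for small $\sigma_0$ and large $L$,
$$
\|h\|\le\|h\|_\infty\le C\int m\,|\operatorname{Re}h|\qquad(h\in\mathcal T). \tag{11}
$$
If $f\in M$ and $e=f-m$, then at each frequency
$$
m\operatorname{Re}e=-\tfrac12|e|^2. \tag{12}
$$
Thus $\|h\|\le C(\|e-h\|+\|e\|^2)$ for all $h\in\mathcal T$. Consequently there are constants $\mu,r_1\in(0,1)$, independent of $K$, such that
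$$
\|e-h\|^2\ge\mu\,(\|e\|^2+\|h\|^2)\qquad\text{if }m+e\in M,\ \|e\|\le r_1,\ h\in\mathcal T. \tag{13}
$$
We take $K=32/\mu$.

The proof below adapts the usual firm nonexpansiveness computation for Douglas-Rachford iterations. Since there is no fixed point from which to measure distances, we construct a substitute.

*Proof of Theorem 3.1(ii).* Put
$$e_n=f_n-m,\qquad h_n=a_n-u_*\in\mathcal T,\qquad y=m_*-\frac\alpha\epsilon\zeta .$$
Then (2) becomes
$$
u_{n+1}-y=\beta(u_n-y)-\alpha e_n+\beta h_n. \tag{14}
$$
Let $s$ be a scale with $\sigma/\epsilon\le s\le s_0$, where $s_0$ is a small constant. Note that $|y-m_*|\le s|\eta|$.

*Step 1: a reference point.* Let $y'=2m$ on $\Sigma_s$ and $y'=y$ elsewhere. On $\Sigma_s$ both $m$ and $|y|$ are at most $Cs(1+|\eta|)$. By (10), therefore, $\|y'-y\|\le Cs^2$. Since $\|P_S\zeta\|/\epsilon\le Cs^2$, inequality (11) gives
$$\langle y'-u_*,h\rangle+Cs^2\int m|\operatorname{Re}h|\ge0\qquad(h\in\mathcal T).$$
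The second term is the maximum of $\langle m\chi,h\rangle$ over real even functions $\chi$ on $\Gamma$ with $|\chi|\le Cs^2$. By the minimax theorem on the unit ball of $\mathcal T$, a single $\chi$ serves for all $h$. The real function $y_s=y'+m\chi$ then satisfies
$$
\|y_s-y\|\le Cs^2,\qquad\langle y_s-u_*,h\rangle\ge0\quad(h\in\mathcal T). \tag{15}
$$
Outside $\Sigma_s$, both $m$ and $y$ are within $m_*/K$ of $m_*$. In particular $y_s\ge m/2$ on all of $\Gamma$. Put $v_n=u_n-y_s$. Comparing the phases of $u_n$ and $y_s$ gives
$$|e_n|\le2m|v_n|/y_s\le4|v_n|.$$

*Step 2: a pointwise bound.* Put
$$H_n=\sum_{j<n}\beta^{n-j}h_j\in\mathcal T,\qquad\ell_n=\beta^n\|u_0-u_*\|_\infty+\|H_n\|_\infty .$$
Iterating (14) gives
$$
u_n-y=\beta^n(u_0-y)-\alpha\sum_{j<n}\beta^{n-1-j}e_j+H_n. \tag{16}
$$
By (12), $\operatorname{Re}e_j\le0$. Hence $\operatorname{Re}u_n\ge m_*-s|\eta|-\ell_n$ at every frequency.

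Call the index $n$ *admissible at scale $s$* if $\ell_n\le s$ and $\|v_n\|\le s$. For such an index, $|u_n|\ge(1-1/K)m_*$ outside $\Sigma_s$. On $\Sigma_s$ we have $y_s\ge(2-Cs^2)m$. So at every frequency
$$|u_n|+y_s\ge(2-4/K-Cs^2)\,m\ge(2-\mu/4)\,m .$$
Since $u_n$ and $f_n$ have the same phase, $2\,v_n\cdot e_n=(|u_n|+y_s)|e_n|^2/m$. It follows that
$$
2\big(\|e_n\|^2-\langle v_n,e_n\rangle\big)\le\tfrac\mu4\|e_n\|^2 . \tag{17}
$$

*Step 3: descent.* Let $n$ be admissible, and omit the index $n$. By (14),
$$v_{n+1}=\beta(v-e+h)+\epsilon e+\nu,\qquad\nu=\epsilon(y-y_s),\qquad\|\nu\|\le C\epsilon s^2 .$$
The projection onto $S_+$ satisfies $\langle2f-u-a,h\rangle\ge0$. Adding the inequality in (15) gives
$$\langle2e+2\zeta-v-h,h\rangle\ge0.$$
Writing $B$ for the left side of (17), we obtain
$$
\begin{aligned}
\|v-e+h\|^2&\le\|v\|^2-\|e-h\|^2+B+4\langle\zeta,h\rangle,\\
\|e\|^2&=\|v\|^2-\|v-e\|^2+B.
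\end{aligned}
$$
By convexity of the squared norm, (17) and (10),
$$\|v_{n+1}-\nu\|^2\le\|v\|^2-\beta\|e-h\|^2-\epsilon\|v-e\|^2+\tfrac\mu4\|e\|^2+C\sigma^2\|h\| .$$
Since $\|e\|\le4s_0\le r_1$, inequality (13) applies. As $\beta\ge1/2$, the right side is at most
$$\|v\|^2-\tfrac\mu4\|e\|^2-\epsilon\|v-e\|^2+C\sigma^4\le(1-2c_0\epsilon)\|v\|^2-c_0\|e\|^2+C\sigma^4$$
for a constant $c_0\in(0,1)$. We have
$$\|v_{n+1}\|^2\le(1+c_0\epsilon)\|v_{n+1}-\nu\|^2+C\|\nu\|^2/\epsilon,$$
and $\sigma^4\le\epsilon s^4$. Therefore
$$
\|v_{n+1}\|^2+c_0\|e_n\|^2\le(1-c_0\epsilon)\|v_n\|^2+C\epsilon s^4 . \tag{18}
$$

*Step 4: reduction of the scale.* Put
$$Y_n=\|v_n\|^2+c_0\sum_{j<n}\beta^{n-1-j}\|e_j\|^2.$$
Since $\beta\le1-c_0\epsilon$, at an admissible index (18) gives
$$
Y_{n+1}\le(1-c_0\epsilon)Y_n+C\epsilon s^4. \tag{19}
$$
We apply (11) to $H_n$ and use (16) and (12). This shows that, for all $n$,
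$$
\ell_n\le C\Big(\beta^n(r+\sigma/\epsilon)+s^2+\sqrt{Y_n}+Y_n\Big). \tag{20}
$$
None of these constants depends on $s$ or $s_0$.

Take $r=s_0^2$ and $C_1=s_0^{-2}$, and begin with $s=s_0$. Then $Y_0\le Cs_0^4$. If all indices before $n$ are admissible, then (19) and (20) give $\ell_n+\|v_n\|\le Cs_0^2\le s_0$. By induction all indices are admissible.

Suppose now that all large indices are admissible at some scale $s$. Then (15), (19) and (20) give
$$\limsup_{n\to\infty}\,(\ell_n+\|u_n-y\|)\le Cs^2.$$
As $s_0$ is small, all large indices are then admissible at the scale $\max\{s/2,\sigma/\epsilon\}$. After finitely many such reductions we reach $s=\sigma/\epsilon$.

At this scale $\limsup\|e_n\|\le4\limsup\|v_n\|\le Cs^2$. Averaging (18) over $n$ gives
$$\limsup_{T\to\infty}\frac1T\sum_{n<T}\|e_n\|^2\le C\epsilon s^4=C\frac{\sigma^4}{\epsilon^3}.\qquad∎$$

### 3.4 Sharpness for weak relaxation

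In the remaining range we construct an exact cycle of period two. Its two shadows oscillate about a slightly shrunken copy of the object.

*Proof of Theorem 3.1(iii).* We always have $\overline w\le\|m\|^2$. We may therefore assume that $\epsilon>0$ and that $\delta=(\sigma^4/\epsilon)^{1/3}$ is less than a small constant. Then $\epsilon\ge\sigma^4$, $\sigma\le C\delta$ and $\delta\le C\Phi$. We may also assume that $\beta\ge3/4$.

We keep the normalization of Section 3.3. Now $\mathcal T=S$, and we write $P=P_S$ and $Q=I-P$. Since $\mathbb P(m(\theta)\le t)\le t^2/\sigma^2$, with probability tending to $1$ we have
$$N^{-2/3}\le m\le\log N\quad\text{on }\Gamma. \tag{21}$$

Put $\gamma=\beta/\epsilon\ge3$ and $k=\alpha/(1+\beta)\in[\frac27,\frac12]$. For $f_0,f_1\in M$ let $f^\pm=(f_0\pm f_1)/2$, and define
$$
\begin{gathered}
u^+=f^+-\gamma Qf^+,\qquad u^-=kf^--(1+k)Pf^-,\\
u_0=u^++u^-,\qquad u_1=u^+-u^- .
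\end{gathered}
$$
Substitution shows that
$$u_{1-j}=Pf_j+\beta Qu_j-\alpha Qf_j\qquad(j=0,1).$$
This is the recursion (2) for $A=S$, provided that $f_j\in P_Mu_j$. To arrange this we minimize
$$J=\gamma\|Qf^+\|^2+(1-k)\|f^-\|^2+(1+k)\|Pf^-\|^2$$
over the pairs in $M\times M$ with $\|f^+-m\|\le r_1/2$.

*Step 1: the last term of $J$ is negligible.* Exchanging $f_0$ and $f_1$ at a pair $\pm\theta$ changes the sign of $f^-$ there and leaves $f^+$ unchanged. The vector $Pf^-$ is a sum of $N/2$ vectors $z_i\in S$, one for each pair, with $\|z_i\|\le C\log N/N$.

We use the rounding argument of [4]. An extreme point of
$$\Big\{t\in[-1,1]^{N/2}:\sum t_iz_i=0\Big\}$$
has at most $|D|$ coordinates different from $\pm1$. Rounding these coordinates gives signs for which
$$\|Pf^-\|_\infty\le C\log N/N. \tag{22}$$
Hence (22) can be arranged for any pair by exchanges, and it holds at every minimizer.

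*Step 2: the minimum is small.* Consider the trial pair given by
$$f^+=\min\{(1-\delta)m_*,m\},\qquad f^-=\pm i\sqrt{m^2-(f^+)^2},$$
with signs as in Step 1. It has $\|f^+-m\|\le\delta+2\sigma\le r_1/2$ and $\|f^-\|^2\le C\delta$. By (10) with $s=\sigma/\delta$,
$$\|Qf^+\|^2\le\int(\sigma|\eta|-\delta m_*)_+^2\le C\sigma^4/\delta^2=C\epsilon\delta .$$
So a minimizer has $J\le C\delta$.

For a minimizer we then have $\|f_j-m\|\le r_1$. Applying (13) with $e=f_j-m$ and $h=Pf_j-u_*$ gives
$$\|f_j-m\|\le C(\|Qf_j\|+\sigma)\le C\sqrt\delta\le r_1/4. \tag{23}$$
The constraint on $f^+$ is thus inactive. For large $L$ it remains inactive after any change at a single pair of frequencies.

*Step 3: a minimizer gives a cycle.* On $M\times M$ we have
$$\|m\|^2-J=\langle f^+,u^+\rangle+\langle f^-,u^-\rangle.$$
The gradient of the right side with respect to $f_j$ is $u_j$. At a minimizer, therefore, $u_j(\theta)$ is a real multiple of $f_j(\theta)$ for each $\theta$. It remains to show that this multiple is positive.

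Fix $\theta$ and put
$$\phi(z)=\gamma|z-(Pf^+)(\theta)|^2-(1-k)|z|^2 .$$
This is a convex quadratic with leading coefficient $\gamma-1+k\ge2$. Let $z_0$ be its minimizer on the disc $|z|\le m(\theta)$. Then
$$-\tfrac12\nabla\phi(z_0)=\tau z_0,$$
where $\tau\ge0$, and $\tau=0$ unless $|z_0|=m(\theta)$.

Every point of the disc is the midpoint of two points of its boundary. We may thus change the pair at $\pm\theta$ so that its midpoint at $\theta$ becomes $z_0$. We bound the new value of $\|Qf^+\|$ by the distance to the old $Pf^+$. Minimality then gives
$$\phi(f^+(\theta))\le\phi(z_0)+C\big(m(\theta)\|Pf^-\|_\infty+m(\theta)^2/N\big)=\phi(z_0)+o(m(\theta)^2).$$
By (21) and (22), the error term is uniform in $\theta$ as $L\to\infty$. Hence $f^+(\theta)=z_0+o(m(\theta))$.

At $\theta$ we have $u^+=kf^+-\frac12\nabla\phi(f^+)$, and $\gamma\le\sigma^{-4}$. It follows, uniformly in $\beta$ as well, that
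$$u_j(\theta)=kf_j(\theta)+\tau z_0+o(m(\theta)).$$
If $\tau>0$, then $|z_0|=m(\theta)$, which forces $f_j(\theta)=z_0+o(m(\theta))$. In all cases $u_j(\theta)\cdot f_j(\theta)>0$ for large $L$. Thus $f_j=P_Mu_j$.

By (23), the vector $P(2f_j-u_j)=P(2f_j-f_{1-j})$ is close to $u_*$, and hence positive on $D$. The cycle is therefore also a RAAR sequence for $A=S_+$. Its wandering is $\|f^-\|^2\le2J\le C\Phi$. ∎

### 3.5 The choice of $\beta$

Let $g=\operatorname{dist}(S_+,M)$. We compare the error metric with its smallest possible value by means of the ratio
$$\mathcal E_T=\frac1{g^2T}\sum_{n<T}\operatorname{dist}^2(f_n,S_+)\ge1.$$

**Corollary 3.3.** *Assume (Z) and (R), let $A=S_+$, and let $\sigma\le\sigma_0$. The following hold with probability tending to $1$ as $L\to\infty$.*

*(i) The sequences of Theorem 3.1(ii) satisfy*
$$\limsup_{T\to\infty}\mathcal E_T\le\big(1+\omega(\sigma)+C\sigma\epsilon^{-3/2}\big)^2,$$
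*where $\omega(\sigma)\to0$ as $\sigma\to0$.*

*(ii) If $\epsilon\le\epsilon_0$, then every RAAR sequence whose shadows eventually remain within distance $r$ of $u_*$ satisfies*
$$\liminf_{T\to\infty}\mathcal E_T\ge c\min\{\sigma^2/\epsilon^3,\ 1/\sigma\}.$$

*Proof.* For each $p$ we have $\mathbb E(m-|p|)^2\ge\operatorname{Var}m$. The functions $\sigma^{-2}\operatorname{Var}m$ and $\sigma^{-2}\mathbb E\zeta^2$ are at most $1$, and both tend to $1/2$ as $\sigma\to0$ wherever $m_*>0$. Uniform convergence, as in Section 3.2, therefore gives
$$c\sigma\le g\le\|\zeta\|\le(1+\omega(\sigma))\,g .$$
Since $\operatorname{dist}(f_n,S_+)\le\|\zeta\|+\|f_n-f_*\|$, part (i) follows from Theorem 3.1(ii).

For (ii), apply (13) with $e=f_n-f_*$ and $h=P_{S_+}f_n-u_*$. For large $n$ this gives
$$\|f_n-f_*\|\le C\big(\operatorname{dist}(f_n,S_+)+\sigma\big)\le C\operatorname{dist}(f_n,S_+).$$
Hence $\liminf\mathcal E_T\ge c\,\underline w/\sigma^2$. The claim follows from Theorem 3.1(i), because $\Phi\ge\min\{\sigma^4/\epsilon^3,\sigma\}$. ∎

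In words, near the object the average error metric is asymptotically optimal if $(1-\beta)/\sigma^{2/3}\to\infty$. It exceeds the optimum by an unbounded factor if $(1-\beta)/\sigma^{2/3}\to0$.

## 4 Concluding Remarks

For convex sets the fixed points for all $\beta<1$ have the same shadows. In phase retrieval the zeros of the diffraction pattern make the distance from $\beta$ to $1$ decisive. One who wants $\beta$ as large as possible, in order to escape poor local minima, can take $1-\beta$ of order $\sigma^{2/3}$ and still reach the noise floor. Any smaller order loses accuracy.

At the noise level of 34 dB used in [14], $\sigma^{2/3}$ is about $0.07$. This is comparable to the best constant relaxation reported there, $1-\beta=0.13$, and far larger than the suggested final value $10^{-5}$. The comparison is only indicative, since we have not estimated the constants.

The results have three limitations.

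1. The constants in Theorem 3.1 depend on the object, and the sampling must become finer as the noise decreases. The results of Section 2 are free of these restrictions.
2. The variance $w_T$ counts motion between translates or twin images of the object as wandering. This is why Corollary 3.3(ii) concerns sequences that stay near one solution.
3. For $\sigma^4\ll1-\beta\ll\sigma$ and a tight support we have shown that some sequences remain near the object. We do not know whether an open set of sequences does.
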